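# Distributed Estimation in Large Symmetric Networks with Gaussian States: Local Encoding Suffices Only for Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competing agents with Gaussian states and symmetrically coupled measurements broadcast messages so that each can estimate its own state. The sensor noise may have any density with finite entropy and a finite eighth moment. For $K\to\infty$ agents with bounded rates and distortions within $O(1/K)$ of the full-cooperation minimum, the rate-distortion-leakage region is determined in single-letter form for two kinds of codes. Progressive encoders, which use earlier broadcasts over any number of rounds, realize arbitrary test channels. Local encoders realize only the addition of independent noise. The two regions coincide if and only if the sensor noise is Gaussian. For every other noise law, progressive encoding leaks strictly less at every positive value of the normalized excess distortion. The rate and leakage penalties of local encoding at high fidelity are also computed.

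## I. Introduction

We consider $K$ agents that operate parts of one physical system, such as the regional operators of an electric grid. The measurement at each agent mixes its own state with the states of all the others, so an accurate estimate requires an exchange of data. The same exchange informs competitors. This tradeoff between fidelity and leakage is called *competitive privacy*. It was formulated and solved for two Gaussian agents in [2], and two-agent interactions were studied further in [3], [4].

Sankar and Poor [1] introduced a symmetric $K$-agent model and distinguished two ways of encoding. In *local encoding*, a message depends only on the measurements of its sender. In *progressive encoding*, it may also depend on earlier broadcasts. For Gaussian noise and Gaussian codebooks, they showed that the two give the same rates, distortions and leakages. Field measurements in the grid, however, have errors that are far from Gaussian [5]. We therefore ask: for which noise laws is local encoding sufficient?

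An answer requires tight outer bounds for both kinds of codes. The outer bound on the rate in [1] vanishes as $K$ grows, although the achieved rate does not. The related CEO problem is solved in the quadratic Gaussian case [6], [7], where interaction does not lower the sum-rate [8]. For non-Gaussian observations, [9], [10] give the order at which the distortion decays with the sum-rate, and [11] treats leakage to an outside eavesdropper. Adaptivity is known to help in estimating one parameter from one-bit or locally private messages [12], [13]. Those two works do not cover block codes, and none of these works measures the leakage of one participant's state to another participant.

We keep the Gaussian states of [1] and allow any noise density with finite entropy and a finite eighth moment. We work in the regime of [1], where $K\to\infty$, the rate per agent is bounded, and the distortion exceeds its minimum by $O(1/K)$. We prove the following.

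- Both rate-distortion-leakage regions have a single-letter form. The progressive region is generated by all test channels and is achieved in one round. The local region is generated by additive test channels (Theorems 1 and 4).
- The regions are equal only for Gaussian noise. For any other noise, local encoding leaks strictly more at every positive normalized excess distortion (Theorem 2).
- At high fidelity, local encoding pays an explicit rate penalty, which can be arbitrarily large. Its leakage penalty persists in that limit exactly when the sum of the local signal and the noise is not log-concave (Theorem 3).

For large $K$, the interference acts as a common offset of large variance. An agent that has heard a few broadcasts can subtract the offset and then process its measurement freely. An agent that has not must treat all offsets alike, which amounts to adding independent noise.

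Several tools come from earlier work. Our two-stage scheme follows [12], [13]. The distortion bound adapts the van Trees inequality [14] and the decomposition of Fisher information over a public transcript [15]. The link between shift invariance and convolution is classical in the comparison of experiments [16]. The rate penalty is akin to the high-resolution loss found in [17].

The paper is organized as follows. Section II gives the model and the protocols. Section III develops the achievable regions, compares them, and proves matching outer bounds. Section IV concludes.

## II. Preliminaries

### A. Model and Metrics

At time $i=1,\dots,n$, agent $k$ observes
$$Y_{k,i}=X_{k,i}+\sqrt h\sum_{l\ne k}X_{l,i}+Z_{k,i}.\tag{1}$$
The states are i.i.d. $\mathcal N(0,\sigma^2)$, and $h>0$, $h\neq1$. The noise variables are i.i.d. and independent of the states. They have zero mean, a density $p_Z$, finite differential entropy, and $EZ^8<\infty$. None of these parameters depends on $K$. Put $a=1-\sqrt h$. By rescaling (1), we may assume $a^2\sigma^2=1$.

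Logarithms are natural, $\mathsf h$ is differential entropy, and $\phi$ is the standard normal density. The letter $\Xi$ denotes an independent standard normal variable or vector, and $c,c'$ denote positive constants. The mmse of a vector is normalized per coordinate.

*Common offset*: The variables $V_k=Y_k-Z_k$ are jointly Gaussian with covariance $I+\beta\mathbf 1\mathbf 1^T$, where $\beta=\sigma^2(2\sqrt h+h(K-2))$. On an enlarged probability space we may therefore write $V_k=T+G_k$, with $T\sim\mathcal N(0,\beta)$ and $G_k\sim\mathcal N(0,1)$ independent of each other and of the noise. Thus
$$Y_k=T+N_k,\qquad N_k=G_k+Z_k.\tag{2}$$
Let a bar denote the average over agents, and let $\eta=a/(a+K\sqrt h)$. Then $\eta^2(1+K\beta)=1$, and inverting (1) gives
$$aX_k=V_k-(1-\eta)\bar V=G_k-(1-\eta)\bar G+\eta T.\tag{3}$$
In particular, $E(aX_k-G_k)^2=O(1/K)$.

*Utility*: With $\Pi$ the transcript of all broadcasts, the distortion at agent $l$ is $D_l=\mathrm{mmse}(X_l^n|\Pi,Y_l^n)$. Its least possible value is $D_{\min}=\mathrm{mmse}(X_1|Y_1,\dots,Y_K)$, which depends on $K$.

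*Privacy*: The leakage of state $k$ at agent $l\neq k$ is $L_k^{(l)}=\frac1nI(X_k^n;\Pi,Y_l^n)$.

### B. Communication Protocol

The agents broadcast in turn for finitely many rounds. Each message lies in a fixed finite set, and $nR_k$ is the sum of the logarithms of the sizes of the sets used by agent $k$. In a *progressive* code, a message of agent $k$ is a function of $Y_k^n$, private randomness and all earlier messages. In a *local* code, it does not depend on the messages of other agents. In either case,
$$P(\Pi=\pi\,|\,y_1^n,\dots,y_K^n)=\prod_k f_k(\pi,y_k^n)\tag{4}$$
for some functions $f_k$. Hence the pairs $(G_k^n,Z_k^n)$ are independent across agents given $(\Pi,T^n)$.

**Definition 1.** A finite triple $(R,\Delta,L)$ is *achievable* if there is a code for each $K$, with any block length and any number of rounds, such that, uniformly in $k\ne l$ as $K\to\infty$,
$$R_k\le R+o(1),\qquad D_l\le D_{\min}+\sigma^2\,\frac{\Delta+o(1)}{K},\qquad L_k^{(l)}\le L+o(1).$$
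The achievable triples for progressive and local codes form the regions $\mathcal R_{\rm prog}$ and $\mathcal R_{\rm loc}$. Both are closed, by a diagonal argument.

## III. Main Results

We begin with a proposition, a definition and two lemmas. We also use repeatedly that mutual information is lower semicontinuous under weak convergence.

**Proposition 1** (strong functional representation [18]). If $I(A;U)<\infty$, there is an $\Omega$ independent of $A$ such that $U$ is a function of $(A,\Omega)$ and, in bits, $I(A;\Omega|U)\le\log_2(I(A;U)+1)+4$. Given $\Omega$, the variable $U$ takes countably many values.

Let $p=\phi*p_Z$ be the density of $N=G+Z$. It is positive on $\mathbb R$ and extends to an entire function. Define
$$\rho=-p'/p,\qquad J=E\rho(N)^2=E\rho'(N),\qquad \kappa=E\rho'(N)^2.$$

**Lemma 1.** We have $\rho(y)=E[G|N=y]$, $E\rho(N)^4\le3$, $0<J^2\le\kappa<\infty$, and
$$|\rho(y+t)-\rho(y)|\le c(1+y^2)|t|\quad\text{for all real }y,t.\tag{5}$$

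*Proof.* Differentiating $p(y)=E\phi(y-Z)$ gives $\rho(y)=E[G|N=y]$ and $\rho'(y)=1-\mathrm{var}(G|N=y)$. The moment bounds follow from Jensen's inequality. Two further applications of it give
$$e^{E[G^2|N=y]/2}\le E[e^{G^2/2}|N=y]=\frac1{\sqrt{2\pi}\,p(y)}\le e^{(y^2+EZ^2)/2}.$$
Hence $|\rho'(y)|\le c(1+y^2)$ and $|\rho(y)|\le|y|+c$. These give (5) for $|t|\le1$ and $|t|>1$, respectively. ∎

**Definition 2.** A *test channel* is a random variable $U$ such that $(G,Z)-N-U$ is a Markov chain. It is *additive* if $U=(C,N+Q)$, where $Q$ is real and $(C,Q)$ is independent of $(G,Z)$. Put
$$j(U)=E\big[E[G|U]^2\big]=1-\mathrm{mmse}(G|U)=J-\mathrm{mmse}(\rho(N)|U).$$
Let $\mathcal S_{\rm prog}$ be the closure of the set of finite triples satisfying
$$R\ge I(N;U),\qquad \Delta\ge\kappa\Big(\frac1{j(U)}-\frac1J\Big),\qquad L\ge I(G;U)\tag{6}$$
for some test channel. Define $\mathcal S_{\rm loc}$ in the same way with additive test channels.

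The function $\rho$ need not be injective. The next lemma shows that an accurate estimate of $\rho(N)$ nevertheless identifies $N$.

**Lemma 2.** Let $N^n$ be i.i.d. with density $p$, and let $T^n$ be any random vector independent of it. Put $Y^n=T^n+N^n$ and $W=\lfloor Y^n\rfloor$. Suppose that $B$ satisfies
$$I(N^n;B|T^n)\le nr,\qquad I(Y^n;T^n|B,W)\le I(Y^n;T^n|W).\tag{7}$$
Along any sequence of such systems with $r$ fixed, $\mathrm{mmse}(\rho(N^n)|B,Y^n)\to0$ implies $\mathrm{mmse}(N^n|B,Y^n)\to0$.

*Proof.* We omit the superscripts. Let $T'$ be a conditionally independent copy of $T$ given $(B,Y)$, and put $N'=Y-T'$. Each $\lfloor t+N_i\rfloor$ has variance bounded uniformly in $t$, so $H(W|T)\le cn$. Since $\mathsf h(Y|W)\le0\le\mathsf h(Y|T)$,
$$I(Y;T|W)=\mathsf h(Y|W)-\mathsf h(Y|T)+H(W|T)\le cn.$$
Therefore
$$I(Y;T'|B,T)\le H(W|T)+I(Y,T;T'|B,W)=H(W|T)+I(Y;T|B,W)\le2cn.$$
It follows that $I(N;N'-N)\le I(N;B,T,T')\le(r+2c)n$. For a uniformly chosen coordinate $i$, this gives $I(N_i;N_i'-N_i)\le r+2c$.

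Both $N_i$ and $N_i'$ have density $p$, so these pairs are tight and have uniformly integrable squares. Any weak limit $(N,N')$ satisfies $\rho(N')=\rho(N)$ and $I(N;N'-N)<\infty$. In particular, $N$ has a conditional density given $N'-N$.

Fix $t\ne0$. The analytic function $\rho(y+t)-\rho(y)$ is not identically zero, since otherwise $p$ would be periodic. It thus has countably many zeros, which forces $N'=N$ almost surely. Hence $2\,\mathrm{mmse}(N|B,Y)=E(N_i-N_i')^2\to0$. ∎

An additive test channel satisfies (7) with $n=1$, $T=Q$, $B=C$ and $r=0$.

### A. Distortion

Write $\mathbf Y$ for all the measurements, and define
$$e_l=\mathrm{mmse}(\rho(N_l^n)|\Pi,Y_l^n),\qquad e_{\min}=\mathrm{mmse}(\rho(N_l^n)|\mathbf Y).$$

*Reduction to the score*: We have $E[T|V_1,\dots,V_K]=(1-\eta^2)\bar V$. So (3) gives
$$aX_l=E[G_l+\theta T|V_1,\dots,V_K],\qquad\theta=\frac{\eta}{1+\eta}=O(1/K).$$
Here $T=Y_l-N_l$ and $E[G_l|T,\mathbf Y]=\rho(N_l)$. Thus $E[aX_l|\mathbf Y]-E[aX_l|\Pi,Y_l^n]$ equals the same difference with $\rho(N_l)-\theta N_l$ in place of $aX_l$. By the triangle inequality in $L^2$,
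$$\sqrt{(D_l-D_{\min})/\sigma^2}=\sqrt{e_l-e_{\min}}+O(1/K),\tag{8}$$
uniformly over all transcripts.

*Lower bound*: Put $\hat\rho_{k,i}=E[\rho(N_{k,i})|\Pi,T^n]$. Let $\bar\jmath$ be the average of $E\hat\rho_{k,i}^2$ over $(k,i)$, and let $\bar e$ be the average of $e_l$ over $l$.

**Lemma 3.** For any sequence of codes with $K\bar e$ bounded, $\liminf K\bar e\,\bar\jmath\ge\kappa$. The same holds for $\Pi=\mathbf Y$, in which case $\bar\jmath=J$.

*Proof.* Fix a compactly supported $C^1$ function $w$ and a time $i$, which we omit from the notation. Let $\varepsilon_l=E[\rho(N_l)|\Pi,Y_l^n]-\rho(N_l)$. The joint density of $(T,Y_1,\dots,Y_K)$ has logarithmic derivative $-T/\beta+\sum_k\rho(N_k)$ in $T$, and $\Pi$ depends on $T$ only through the measurements. Integrating $\varepsilon_lw(N_l)$ by parts in $T$ gives
$$E[\rho'(N)w(N)]=E\Big[\varepsilon_l\Big(w'(N_l)+w(N_l)\big(T/\beta-\rho(N_l)\big)\Big)\Big]-E\Big[\varepsilon_lw(N_l)\sum_{k\ne l}\rho(N_k)\Big].$$
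By conditional independence given $(\Pi,T^n)$, each $\rho(N_k)$ in the sum may be replaced by $\hat\rho_k$. For distinct $k,k',l$, the same independence gives
$$E[w(N_l)^2\hat\rho_k\hat\rho_{k'}]=E[w(N_l)^2\rho(N_k)\rho(N_{k'})]=0.$$
The average of $w(N_l)^2$ over $l$ is within $O(K^{-1/2})$ of $Ew(N)^2$ in $L^2$, and $E\hat\rho_k^4\le3$. Averaging over $(l,i)$ and applying the Cauchy–Schwarz inequality, we obtain
$$|E[\rho'(N)w(N)]|\le\sqrt{\bar e}\,\Big(O(1)+\sqrt{K\bar\jmath\,Ew(N)^2+O(\sqrt K)}\Big).$$
Let $K\to\infty$, and then let $w\to\rho'$ in $L^2(p)$. ∎

### B. Distributed Protocol

Fix a test channel with $j(U)>0$ that is additive or has a finite output alphabet. Let $U_t$ be its output when the input is $N+t$. We first describe a scheme that acts on single symbols and then implement it by a block code.

The first $m=\lceil K^{2/3}\rceil$ agents are *pilots*. Each broadcasts the point of $K^{-1}\mathbb Z\cap[-K^2,K^2]$ nearest to its measurement, at rate $O(\log K)$. Let $T_0$ be the mean of these points, and put $\delta=T-T_0$. Write $\delta=\delta_1+\delta_2$, where $-\delta_1$ is the mean of the pilots' $N_k$ and $\delta_2$ is the mean quantization error. Since $EZ^8<\infty$ and $EY_k^8=O(K^4)$,
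$$\|\delta_1\|_8=O(K^{-1/3}),\qquad\|\delta_2\|_4=O(1/K).$$

The other agents are *followers*. Follower $k$ passes $Y_k-T_0=N_k+\delta$ through the test channel to obtain $U_k$. For an additive channel it need not know $T_0$: it forms $(C_k,Y_k+Q_k)$, and the receivers subtract $T_0$. In that case the scheme is local.

*Computation of $D$*: Given $\epsilon>0$, truncate and rescale $E[G|U]$ to get a bounded $\psi$ with
$$E\psi(U)=0,\qquad E[G\psi(U)]=1,\qquad E\psi(U)^2\le1/j(U)+\epsilon.$$
The function $\mu(t)=E\psi(U_t)$ is the Gaussian smoothing of a bounded function. So it has bounded first and second derivatives, with $\mu(0)=0$ and $\mu'(0)=1$. Likewise, $\mathrm{var}\,\psi(U_t)$ is bounded and continuous in $t$.

Agent $l$ forms $\hat T_l$ by adding to $T_0$ the mean of $\psi(U_k)$ over the followers $k\ne l$. Then $T-\hat T_l=\delta-\mu(\delta)-\zeta$. Given $(\delta,N_l)$, the variable $\zeta$ is a mean of $K-o(K)$ bounded, centered i.i.d. variables, so $\|\zeta\|_4=O(K^{-1/2})$. Also $|\delta-\mu(\delta)|\le c(\delta_1^2+|\delta_2|)$, which is $O(K^{-2/3})$ in $L^4$.

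By (5) and dominated convergence, the difference quotient of $\rho$ between $N_l$ and $Y_l-\hat T_l$ differs from $\rho'(N_l)$ by $o(1)$ in $L^4$. Hence
$$K\,E\big(\rho(Y_l-\hat T_l)-\rho(N_l)\big)^2=K\,E[\rho'(N_l)^2\zeta^2]+o(1)\to\kappa\,E\psi(U)^2.$$
Thus $Ke_l\le\kappa/j(U)+o(1)$. Taking $U=N$ and using Lemma 3, we obtain
$$Ke_{\min}\to\kappa/J.\tag{9}$$
By (8), the scheme attains the value of $\Delta$ in (6).

*Rate Computation*: The functions $t\mapsto I(N;U_t)$ and $t\mapsto I(G;U_t)$ are constant for an additive channel. For a finite alphabet they are bounded and continuous, because translation is continuous in $L^1$. The variable $\delta$ is independent of the followers' $(G_k,Z_k)$, and $I(\delta;U_\delta)\le I(\delta;\delta+G)\le E\delta^2/2$. For a follower we therefore have
$$I(Y_k;U_k|T_0)\le I(N;U_\delta|\delta)+I(\delta;U_\delta)=I(N;U)+o(1).\tag{10}$$

*Calculation of Leakage*: Let $E_k$ consist of $T$ and all $(G_l,Z_l)$ with $l\ne k$. By (3),
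$$I(X_k;E_k)=-\log\big(1-(1-\eta)/K\big)=O(1/K).$$
Given $E_k$, the variables $X_k$ and $G_k$ determine each other. The leakage of a follower is thus at most
$$I(X_k;E_k)+I(G;U_\delta|\delta)=I(G;U)+o(1).\tag{11}$$
The leakage of a pilot is at most $I(G;N)+o(1)$, which is bounded because $\mathsf h(Z)$ is finite.

*Block coding*: Fix $K$ and assume $I(N;U)<\infty$. Let $A_k$ be the channel input of follower $k$. This is $Y_k-T_0$ in the progressive scheme and $Y_k$ in the local one, and $I(A_k;U_k)$ is finite in both cases.

Apply Proposition 1 to blocks $(A_k^b,U_k^b)$ of length $b$, with independent public variables $\Omega_k$. Then $I(A_k^b;\Omega_k|U_k^b)=O(\log b)$. Consequently, revealing the $\Omega_k$ adds only $O(\log b)$ to the leakage bounds for a block, and
$$H(U_k^b|\Omega_k,T_0^b)\le b\,I(Y_k;U_k|T_0)+O(\log b).$$

Repeat this over many blocks, and let each follower send a Slepian–Wolf bin index of its outputs, for receivers that know $\Omega_k$ and $T_0$. Binning does not require $T_0$ at the encoder and cannot increase leakage. Decoding errors have vanishing probability. Their effect on distortion also vanishes once the estimates are clipped at a large level.

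The resulting distortions and leakages are averages, over the public randomness, of those of deterministic codes with the same rates. By Carathéodory's theorem, time sharing among finitely many of these codes removes that randomness. Finally, we time-share over the $K$ cyclic shifts of the agents. The pilot role then adds $O(m\log K/K)=o(1)$ to each rate and leakage.

An arbitrary test channel can be replaced by a finite quantization of $E[G|U]$. This does not increase either mutual information, and it changes $j(U)$ arbitrarily little. We have proved the following.

**Theorem 1.** $\mathcal S_{\rm prog}\subseteq\mathcal R_{\rm prog}$ and $\mathcal S_{\rm loc}\subseteq\mathcal R_{\rm loc}$. One round of deterministic encoding suffices.

### C. Local vs. Progressive

Let $L_{\rm prog}(\Delta)$ and $R_{\rm prog}(\Delta)$ be the infima of $L$ and of $R$ over the triples in $\mathcal S_{\rm prog}$ with the given $\Delta$. Define $L_{\rm loc}$ and $R_{\rm loc}$ from $\mathcal S_{\rm loc}$ in the same way. Section III-D shows that these are the true operational limits. For $\Delta>0$, let $j_0\in(0,J)$ solve $\kappa(1/j_0-1/J)=\Delta$.

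**Theorem 2.** If $Z$ is Gaussian, then $\mathcal S_{\rm loc}=\mathcal S_{\rm prog}$. Otherwise,
$$L_{\rm prog}(\Delta)<L_{\rm loc}(\Delta)\quad\text{for every }\Delta>0.$$

*Proof.* By the maximum entropy property, every test channel satisfies $I(G;U)\ge-\frac12\log(1-j(U))$. If $Z$ is Gaussian, then $\rho(y)=Jy$, and similarly $I(N;U)\ge-\frac12\log(1-j(U)/J)$. Adding Gaussian noise attains both bounds, which proves the first claim.

Now let $Z$ be non-Gaussian, and put $\ell(j)=\inf\{I(G;U):j(U)\ge j\}$ for $j\in[0,J]$. This function is finite, convex by time sharing, and zero only at $0$. So it is strictly increasing, and it is continuous on $(0,J)$. Quantizing outputs to make the rate finite shows that $L_{\rm prog}(\Delta)=\ell(j_0)$.

Suppose that $L_{\rm loc}(\Delta)=\ell(j_0)$. Then there are additive channels $U_m$ with $\liminf j(U_m)\ge j_0$ and $\limsup I(G;U_m)\le\ell(j_0)$. We derive a contradiction in four steps.

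*Step 1: a limiting channel.* To any test channel associate the random entire function
$$u(t)=E\big[e^{-tG-t^2/2}\,\big|\,U\big]=\int\frac{p(y+t)}{p(y)}\,P_{N|U}(dy).\tag{12}$$
It satisfies $u(0)=1$ and $u'(0)=-E[G|U]$. For real $t$ and $s$, we have $u(t)>0$, $Eu(t)=1$, and $|u(t+\mathrm is)|\le e^{s^2/2}u(t)$.

The function $u(t)e^{t^2/2}$ is log-convex, so $u(t)\le\int_{t-1}^{t+1}u$. Moreover, $\int u(t)(1+t^2)^{-1}dt$ has finite mean. Hence, almost surely,
$$u(t)=O(1+t^2)\text{ on }\mathbb R,\qquad u\text{ has order at most }2.\tag{13}$$

Let $u_m$ be the function (12) for $U_m$. If $f$ is the conditional density of $N+Q$ given $C$, then $u_m(t)=f(N+Q+t)/f(N+Q)$. The function $u_m(t-N)/u_m(-N)=f(Q+t)/f(Q)$ is therefore independent of $(G,Z)$.

We have $E\sup_{|t|\le s}|u_m(t)|\le Ee^{s|G|+s^2/2}$. By Montel's theorem, the $u_m$ are tight for locally uniform convergence. Pass to a weak limit $(G,Z,u)$ along a subsequence. Since $Eu_m(t)^2\le e^{t^2}$ for real $t$, the identity $u(t)=E[e^{-tG-t^2/2}|u]$ holds in the limit. In particular, $u>0$ on $\mathbb R$.

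By continuous mapping, $F(t)=u(t-N)/u(-N)$ is independent of $(G,Z)$, and
$$u(t)=F(N+t)/F(N).\tag{14}$$
Thus $u$ is itself a test channel, and it equals its own transform (12).

Uniform integrability gives $j(u)=Eu'(0)^2\ge j_0$, and lower semicontinuity gives $I(G;u)\le\ell(j_0)$. Both must be equalities. If $\lambda>0$ is a subgradient of $\ell$ at $j_0$, then $u$ minimizes $I(G;U)-\lambda j(U)$ over all test channels.

*Step 2: $\log u$ has a monotone derivative.* Put $v=-F'/F$, so that $\hat G=E[G|u]=v(N)$. The channel $\hat G$ also has $j(\hat G)=j_0$. Hence $I(G;\hat G)=I(G;u)$, and $G-\hat G-u$ is a Markov chain. By (12), $u$ is then a function of $\hat G$. In particular, $v'(N)=-(\log u)''(0)$ is a function of $v(N)$.

Thus, for almost every $F$, the derivative $v'(y)$ is a function of $v(y)$ for almost every $y$. An analytic function with this property is monotone. Otherwise it would map the two sides of a local extremum diffeomorphically onto a common interval, with derivatives of opposite signs.

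*Step 3: the complex zeros of $F$ are not random.* Let $q_u(x)\phi(x)$ be the conditional density of $G$ given $u$. By (12) and (14), $F=\phi*\gamma$ with $\gamma(z)=F(N)q_u(N-z)$. The Laplace transform is injective, so $\gamma=\gamma_F$ is determined by $F$ almost everywhere. Since $G$ has a density given $(N,F)$, the information density is
$$\iota=\log q_u(G)=\log\gamma_F(Z)-\log F(N)\quad\text{a.s.}$$
It is integrable because $I(G;u)<\infty$.

Let $w(y,F)$ be bounded, with $Ew(y,F)=0$ for every $y$. Tilt the joint law by $1+\epsilon w(N,F)$. The law of $(G,Z)$ is unchanged, and (14) is still a test channel. The relative entropy of the tilt is $O(\epsilon^2)$, so the tilted quantities satisfy
$$I_\epsilon(G;u)\le E_\epsilon\iota+O(\epsilon^2),\qquad1-j_\epsilon(u)\le E_\epsilon(G-\hat G)^2.$$
Minimality for both signs of $\epsilon$ gives $E[w\cdot(\iota+\lambda(G-\hat G)^2)]=0$ for all such $w$. Hence $E[\iota+\lambda(G-\hat G)^2|N=y,F]$ almost surely does not depend on $F$. Apart from the term $\lambda\,\mathrm{var}(G|N=y)$, this conditional mean equals
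$$\frac1{p(y)}\int\phi(y-z)p_Z(z)\log\gamma_F(z)\,dz-\log F(y)+\lambda\big(\rho(y)-v(y)\big)^2.\tag{15}$$

The integral converges absolutely for almost every real $y$, so it defines an entire function. Every term in (15) except $\log F$ is therefore meromorphic on $\mathbb C$. For independent copies $F$ and $\tilde F$, it follows that $\log(F/\tilde F)$ extends from $\mathbb R$ to a meromorphic function. Its derivative $F'/F-\tilde F'/\tilde F$ then has no residues, so $F$ and $\tilde F$ have the same zeros with the same multiplicities. Thus the zeros of $F$ almost surely form a fixed multiset $\mathcal Z$, and those of $u$ form $\mathcal Z-N$.

*Step 4: no such $\mathcal Z$ exists.* We use Hadamard's theorem that a zero-free entire function of order at most 2 is the exponential of a polynomial of degree at most 2.

Suppose first that $\mathcal Z$ is empty. By (13), $\log u$ is zero or a strictly concave quadratic. The second case has positive probability, since $j_0>0$. In that case (12) expresses a Gaussian function as the convolution of $p$ with a positive measure, which must be finite. By Cramér's decomposition theorem [19], $Z$ is Gaussian, contrary to assumption.

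So $\mathcal Z$ is not empty. The real translations that preserve it form a group $r\mathbb Z$ with $r\ge0$, and the zeros of $u$ determine $N$ modulo this group. Since $j_0<J$, the function $u$ does not always determine $N$. Thus $r>0$, and by (12), with positive probability,
$$u(t)=\sum_{k\in\mathbb Z}g_k\,p(y_0+kr+t)\tag{16}$$
for some $y_0$ and some $g_k\ge0$, at least two of which are positive. Fix such a $u$.

The ratio $u(t+r)/u(t)$ is entire and zero-free, has order at most 2, and is positive on $\mathbb R$. Hence $u=e^P\vartheta$, where $P$ is a real polynomial of degree at most 3, and $\vartheta$ is $r$-periodic and positive on $\mathbb R$. By (13), $P$ is constant or a strictly concave quadratic.

If $P$ were constant, $(\log u)'$ would be periodic, and hence constant by Step 2. Then $u$ would have no zeros. So $P$ is a strictly concave quadratic. By (16), $g_k\le ce^{-c'k^2}$ and $p(y)\le ce^{-c'y^2}$.

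The function $\hat g(z)=\sum_kg_ke^{-kz}$ is then entire, of order at most 2, and $2\pi\mathrm i$-periodic. If it had no zero, Hadamard's theorem and periodicity would make $\log\hat g$ affine. But $(\log\hat g)''(0)$ is the variance of $k$ under the normalized weights $g_k$, which is positive. So $\hat g(z_0)=0$ for some $z_0$.

All the sums below converge absolutely, and for real $t$,
$$\vartheta(t)\sum_{k}e^{kz_0+P(t+kr)}=\sum_ke^{kz_0}u(t+kr)=\hat g(z_0)\sum_ke^{kz_0}p(y_0+kr+t)=0.$$
Multiply by $e^{z_0t/r}/\vartheta(t)$ and integrate over $[0,r]$. This gives $\int_{\mathbb R}e^{z_0t/r+P(t)}dt=0$. A Gaussian integral never vanishes, so we have a contradiction. ∎

We next compute both penalties as $\Delta\to0$. Put $\epsilon=J-j_0$, which is the allowed value of $\mathrm{mmse}(\rho(N)|U)$.

*Rates at high fidelity*: The function $R_{\rm prog}$ is the quadratic rate-distortion function of $\rho(N)$ at distortion $\epsilon$. The Shannon lower bound and the channel $U=\rho(N)+\sqrt\epsilon\,\Xi$ give
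$$R_{\rm prog}(\Delta)+\tfrac12\log(2\pi e\epsilon)\to\mathsf h(\rho(N))\in[-\infty,\infty).\tag{17}$$
For local encoding, we claim that
$$R_{\rm loc}(\Delta)+\tfrac12\log(2\pi e\epsilon)\to\mathsf h(N)+\tfrac12\log\kappa.\tag{18}$$
The upper bound follows by taking $Q=s\Xi$, since (5) gives $E(\rho(N+Q)-\rho(N))^2=s^2(\kappa+o(1))$.

For the lower bound, take additive channels with $\mathrm{mmse}(\rho(N)|U)\le\epsilon\to0$. By Lemma 2, $\hat Q=N+Q-E[N|U]$ satisfies $E|Q-\hat Q|\to0$. Fix $\tau>0$, and let $\Theta$ be independent and uniform on $[0,\tau]$. Put $M=\lfloor(Q+\Theta)/\tau\rfloor$, and define $\hat M$ in the same way from $\hat Q$. Then $E|M-\hat M|=E|Q-\hat Q|/\tau\to0$, so $H(M|U,\Theta)\to0$. Hence
$$\mathsf h(N|U)\le\tfrac12\log\big(2\pi e\,E\,\mathrm{var}(Q|C,\Theta,M)\big)+o(1).$$

Given $(C,\Theta,M)$, the variable $Q$ lies in an interval of length $\tau$ and is independent of $N$. At each value $x$ of $N+Q$, bound the density $p(x-Q)$ below by its minimum over that interval, and apply the mean value theorem to $\rho(x-Q)$. Integrating over $x$ yields
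$$\epsilon\ge\kappa_\tau\,E\,\mathrm{var}(Q|C,\Theta,M),\qquad\kappa_\tau=\int\min_{[y,y+\tau]}p\;\min_{[y,y+\tau]}(\rho')^2\,dy.$$
Since $\kappa_\tau\uparrow\kappa$ as $\tau\downarrow0$, (18) follows.

*Leakages at high fidelity*: As $\Delta\to0$, every admissible channel has $E[G|U]\to\rho(N)$ in $L^2$. An additive one also has $E[N|U]\to N$, by Lemma 2. By lower semicontinuity, the limiting leakages are at least $I(G;\rho(N))$ and $I(G;N)$, respectively. Adding small Gaussian noise to $\rho(N)$ or to $N$ attains these limits.

If the two limits are equal, then $G-\rho(N)-N$ is a Markov chain. By (12), $\rho'(N)$ is then a function of $\rho(N)$, so $\rho$ is monotone, as in Step 2. It is increasing because $E\rho'(N)>0$, so $p$ is log-concave. Conversely, if $p$ is log-concave, the nonconstant analytic function $\rho$ is injective, and the limits agree. We collect these conclusions.

**Theorem 3.** As $\Delta\to0$,
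$$R_{\rm loc}(\Delta)-R_{\rm prog}(\Delta)\to\Gamma=\mathsf h(N)+\tfrac12\log\kappa-\mathsf h(\rho(N)),$$
where $\Gamma$ may be $+\infty$. Moreover, $L_{\rm loc}(\Delta)\to I(G;N)$ and $L_{\rm prog}(\Delta)\to I(G;\rho(N))$. These two limits are equal if and only if $p$ is log-concave.

**Remark 1.** Since $\mathsf h(\rho(N))\le\frac12\log(2\pi eJ)$,
$$\Gamma\ge\frac12\log\frac{\kappa}{J^2}+\frac12\log\frac{Je^{2\mathsf h(N)}}{2\pi e}.$$
The second term is nonnegative by Stam's inequality [20]. The first is positive unless $\rho'$ is constant, that is, unless $Z$ is Gaussian.

**Remark 2.** Suppose that a fixed fraction $\alpha\in(0,1)$ of the readings are gross errors, so that $Z\sim(1-\alpha)\mathcal N(0,1)+\alpha\mathcal N(0,s^2)$. Then $\mathsf h(N)\ge\alpha\log s$ and $J\ge(E\cos N)^2\ge(1-\alpha)^2e^{-2}$. So $\Gamma\ge\alpha\log s-O(1)$, which is unbounded in $s$.

### D. Outer Bounds

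Take a sequence of codes that achieves $(R,\Delta,L)$. Choose $(k,i)$ uniformly, and put
$$(G,Z)=(G_{k,i},Z_{k,i}),\qquad U=(k,i,\Pi,T^n).$$
This is a test channel, and $j(U)=\bar\jmath$. We show that it satisfies (6) up to $o(1)$.

*Rate*: Given $T^n$ and the measurements and randomness of the other agents, the messages of agent $k$ determine $\Pi$. Hence
$$nR_k\ge I(N_k^n;\Pi|T^n)\ge\sum_iI(N_{k,i};\Pi,T^n),\tag{19}$$
so $I(N;U)\le R+o(1)$.

*Distortion*: By (8) and (9), $Ke_l\le\Delta+\kappa/J+o(1)$ for every $l$. Lemma 3 then gives $\kappa(1/j(U)-1/J)\le\Delta+o(1)$.

*Leakage*: The channel $U$ contains $T^n$, which no agent observes. We must show that the agents cannot use $T^n$ as a secret key. Fix $k\ne l$, put $B=(\Pi,Y_l^n)$, and omit the superscripts $n$.

Lemma 2 applies to $(T,Y_l,\Pi)$. The first condition in (7) follows from (19). For the second, regard the other agents as one party that holds $T$ and independent randomness. Public discussion between two parties cannot increase their conditional mutual information [21], and this remains true given $W$. Since $e_l\to0$, we conclude that $d=\mathrm{mmse}(T|B)\to0$, uniformly in $l$. Put $\hat T=E[T|B]$.

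By (4), the conditional density of $(V_k,T)$ given $B$ has the form $\alpha_1(v)\alpha_2(t)e^{\langle v,t\rangle}$. Let $\Lambda$ be its ratio to the product of its marginals, and let $(V_k',T')$ be a conditionally independent copy. Then
$$\log\frac{\Lambda(V_k,T)\Lambda(V_k',T')}{\Lambda(V_k,T')\Lambda(V_k',T)}=\langle V_k-V_k',T-T'\rangle.$$
Jensen's inequality gives $E\log\Lambda(V_k,T')\le0$, which is the nonnegativity of lautum information [22]. Taking expectations,
$$I(V_k;T|B)\le E\langle V_k,T-\hat T\rangle\le n(d+\sqrt d)=o(n).\tag{20}$$

Fix $\epsilon>0$ and put $A=V_k-\hat T+\epsilon\Xi$. By (3), $\frac1nE\|aX_k-A\|^2=\epsilon^2+o(1)$. Also $\mathsf h(A|X_k,B)\ge\mathsf h(\epsilon\Xi)$. Therefore
$$\begin{aligned}\mathsf h(aX_k|B)&=\mathsf h(A|B)+\mathsf h(aX_k|A,B)-\mathsf h(A|X_k,B)\\&\le\mathsf h(A|B)+o(n)\\&\le\mathsf h(G_k+\epsilon\Xi\,|\,\Pi,T)+o(n),\end{aligned}$$
where the last step uses (20). The coordinates of $G_k+\epsilon\Xi$ are independent, so averaging over $k$ gives
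$$I(G+\epsilon\Xi;U)\le L+\tfrac12\log(1+\epsilon^2)+o(1).$$
Finally,
$$I(G;U)-I(G+\epsilon\Xi;U)\le I(G;N|G+\epsilon\Xi)=I(G;N)-I(G+\epsilon\Xi;N).$$
The right side does not depend on the code. It tends to zero with $\epsilon$, by lower semicontinuity and the finiteness of $I(G;N)$. Hence $I(G;U)\le L+o(1)$, and $(R,\Delta,L)\in\mathcal S_{\rm prog}$.

*Local codes*: Now let the codes be local, and let $\Pi_k$ denote the messages of agent $k$. Given $T^n$, the other messages are independent of agent $k$'s variables. So $U$ may be replaced by $(C,N-Y)$, where
$$C=\big(k,i,\Pi_k,(T_{i'})_{i'\ne i}\big),\qquad Y=Y_{k,i},\qquad N-Y=-T_i.$$
Here $C-Y-(G,Z)$ is a Markov chain.

Let $(\tilde C,\tilde Y)$ have the law of $(C,Y)$ but be independent of $(G,Z)$. Then $\tilde U=(\tilde C,N-\tilde Y)$ is additive. The relative entropy between the laws of $(G,Z,C,Y)$ and $(G,Z,\tilde C,\tilde Y)$ is
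$$I(N;Y)\le\tfrac12\log(1+EN^2/\beta)\to0.$$
So the laws of $(G,Z,U)$ and $(G,Z,\tilde U)$ are within $o(1)$ in total variation. Add $\epsilon\Xi$ to the last components of $U$ and $\tilde U$ to obtain $U^\epsilon$ and $\tilde U^\epsilon$. These are also within $o(1)$, and $\tilde U^\epsilon$ is additive. We compare the three quantities in (6).

First, $j(U)=\sup_\psi E[2G\psi(U)-\psi(U)^2]$, and restricting to $|\psi|\le s$ loses at most $E(|G|-s)_+^2$. Thus $j$ is uniformly continuous in total variation, and $j(\tilde U)=j(U)+o(1)$. The law of $(G+\epsilon\Xi,\tilde U^\epsilon)$ is within $O(\epsilon^2)$ of that of $(G,\tilde U)$ in total variation. The same formula then shows that $j(\tilde U^\epsilon)-j(\tilde U)\to0$ as $\epsilon\to0$, uniformly in $K$.

Second, for finite quantizations $[N]$ and $[G]$,
$$\begin{aligned}I(N;\tilde U^\epsilon)&\le I([N];\tilde U^\epsilon)+I(N;N+\epsilon\Xi\,|\,[N]),\\ I(G;\tilde U^\epsilon)&\le I([G];\tilde U^\epsilon)+I(G;N\,|\,[G]).\end{aligned}$$
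The last terms do not depend on $K$. They are arbitrarily small for fine quantizers, because $I(N;N+\epsilon\Xi)$ and $I(G;N)$ are finite.

The conditional entropy of a variable with a fixed finite alphabet is uniformly continuous in total variation. So $\tilde U^\epsilon$ may be replaced by $U^\epsilon$ in the first terms, at cost $o(1)$. By data processing, those terms are then at most $I(N;U)$ and $I(G;U)$.

Let $K\to\infty$, then refine the quantizers, and then let $\epsilon\to0$. This shows that $(R,\Delta,L)\in\mathcal S_{\rm loc}$. Together with Theorem 1, it gives the characterization.

**Theorem 4.** Under the assumptions of Section II, $\mathcal R_{\rm prog}=\mathcal S_{\rm prog}$ and $\mathcal R_{\rm loc}=\mathcal S_{\rm loc}$. Hence $\mathcal R_{\rm loc}=\mathcal R_{\rm prog}$ if and only if the noise is Gaussian.

**Remark 3.** For Gaussian noise, the test channel of [1] with quantization variance $\sigma_Q^2$ gives $\Delta=J^2\sigma_Q^2$ in our normalization. The rate in (6) is then the limiting per-agent rate obtained in [1].

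## IV. Concluding Remarks

We have determined the large-network rate-distortion-leakage regions of local and progressive encoding, for Gaussian states and general sensor noise, at bounded rates and near-minimal distortion. In this regime the sufficiency of local encoding characterizes Gaussian noise. For any other noise, listening to a vanishing fraction of the agents before encoding strictly reduces the least achievable leakage.

The proof of Theorem 2 uses compactness and gives no numerical bound on that reduction at a given $\Delta>0$. Such a bound would be useful. The case of non-Gaussian states, where the representation (2) is unavailable, is also not covered here.

## References

[1] L. Sankar and H. V. Poor, "Distributed estimation in multi-agent networks," arXiv:1207.2092, 2012.

[2] L. Sankar, S. Kar, R. Tandon, and H. V. Poor, "Competitive privacy in the smart grid: An information-theoretic approach," arXiv:1108.2237, 2011.

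[3] E. V. Belmega, L. Sankar, and H. V. Poor, "Enabling data exchange in interactive state estimation under privacy constraints," arXiv:1411.2498, 2014.

[4] B. Moraffah and L. Sankar, "Privacy-guaranteed two-agent interactions using information-theoretic mechanisms," arXiv:1610.00663, 2016.

[5] S. Wang, J. Zhao, Z. Huang, and R. Diao, "Assessing Gaussian assumption of PMU measurement error using field data," *IEEE Trans. Power Delivery*, 2018.

[6] Y. Oohama, "Rate-distortion theory for Gaussian multiterminal source coding systems with several side informations at the decoder," *IEEE Trans. Inf. Theory*, 2005.

[7] V. Prabhakaran, D. Tse, and K. Ramchandran, "Rate region of the quadratic Gaussian CEO problem," in *Proc. IEEE ISIT*, 2004.

[8] V. Prabhakaran, K. Ramchandran, and D. Tse, "On the role of interaction between sensors in the CEO problem," in *Proc. Allerton Conf.*, 2004.

[9] A. Vempaty and L. R. Varshney, "The non-regular CEO problem," arXiv:1408.0573, 2014.

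[10] D. Seo and L. R. Varshney, "The CEO problem with $r$th power of difference and logarithmic distortions," arXiv:1812.00903, 2018.

[11] V. Yachongka, H. Yagi, and H. Ochiai, "Outer bounds on the CEO problem with privacy constraints," arXiv:2301.12526, 2023.

[12] A. Kipnis and J. C. Duchi, "Mean estimation from one-bit measurements," arXiv:1901.03403, 2019.

[13] L. Steinberger, "Efficiency in local differential privacy," arXiv:2301.10600, 2023.

[14] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[15] L. P. Barnes and A. Özgür, "Fisher information and mutual information constraints," arXiv:2102.05802, 2021.

[16] E. Torgersen, *Comparison of Statistical Experiments*. Cambridge Univ. Press, 1991.

[17] T. Linder, R. Zamir, and K. Zeger, "On source coding with side-information-dependent distortion measures," *IEEE Trans. Inf. Theory*, 2000.

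[18] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," arXiv:1701.02827, 2017.

[19] E. Lukacs, *Characteristic Functions*, 2nd ed. Griffin, 1970.

[20] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Inf. Control*, 1959.

[21] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, 1993.

[22] D. P. Palomar and S. Verdú, "Lautum information," *IEEE Trans. Inf. Theory*, 2008.
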